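# Distribution-Free Globally Robust Confidence Intervals for a Regression Coefficient with Many Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

We construct confidence intervals for one coefficient of a linear model with $n$ observations and $p$ covariates. Each observation is an outlier, possibly of high leverage, with known probability $\epsilon$. Coverage holds for every sample size and every design, provided the errors of the other observations are conditionally independent and symmetric. Our starting point is that an equivariant interval which overlaps the intervals of nearby samples inherits the level of the sign test.

For random designs satisfying a small-ball condition we obtain length of the optimal order $\epsilon+n^{-1/2}$, with no term in $p$, whenever $3\epsilon+p/n$ is bounded below one. This threshold is sharp in our model, which allows the outliers to depend on the covariates. A semidefinite version attains the same order when $\epsilon$ is small, $n\gg p^2\log p$ and the design has certifiably bounded fourth moments.

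Finally, let $\epsilon\to0$ and $p/n\to0$ at any rates. Assume that the covariates have bounded kurtosis, and that the errors are independent of them, with a density that has finite Fisher information and is positive at zero. Then a single randomized interval, again valid in finite samples, is asymptotically as short as the best equal-tailed interval that knows the error density, the scale and the law of the covariates.

## 2 Current state of knowledge

We observe $Z=((x_i,y_i))_{i\le n}$, with $x_i\in\mathbb R^p$ and $1\le p\le n-2$. Fix $0\le\epsilon<1/2$. An unobserved set $O$ of outliers contains each index independently with probability $\epsilon$, and

$$y_i=x_i'\beta+e_i,\qquad i\notin O. \tag{1}$$

The model $\mathcal M_\epsilon$ makes one assumption. Given $O$, all the covariates and the responses in $O$, the joint law of $(e_i)_{i\notin O}$ is unchanged by reversing any of their signs. Conditionally independent symmetric errors satisfy this, even if they are heteroscedastic or have no moments. In particular, $\mathcal M_\epsilon$ contains random samples from the gross-error neighborhood

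$$\{(1-\epsilon)F+\epsilon\Gamma:\ \Gamma\text{ arbitrary}\} \tag{2}$$

of every regression law $F$ with conditionally symmetric errors.

The parameter of interest is $\theta=c'\beta$, with $c\ne0$. Fix $0<\alpha<1/2$. An interval $C$ is *valid* if $P(\theta\notin C)\le\alpha$ throughout $\mathcal M_\epsilon$. It is *equal-tailed* if it misses $\theta$ on each side with probability at most $\alpha/2$. Its length is $|C|$.

### 2.1 Robust Point Estimation

High breakdown estimates of $\beta$ go back to Rousseeuw (1984) and Yohai (1987), among others. Using the regression depth of Rousseeuw and Hubert (1999), Gao (2020) showed that the minimax error for the whole vector under (2) has order $\sqrt{p/n}+\epsilon$. Klivans, Kothari and Meka (2018) and Bakshi and Prasad (2021) computed robust fits by sum-of-squares relaxations. An interval for $\theta$ derived from a bound on the whole vector retains the term $\sqrt{p/n}$.

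For fixed $p$ and no contamination, a symmetric error density need not be known to achieve full efficiency (Stone, 1975; Bickel, 1982).

### 2.2 Robust Inference

Huber (1968) found the shortest equal-tailed interval of fixed width for a contaminated location model with known scale. Rieder (1980, 1994) developed the corresponding asymptotic theory for parametric models with $\epsilon$ of order $n^{-1/2}$. Fraiman, Yohai and Zamar (2001) optimized intervals based on M-estimates of location.

Salibián-Barrera (1998) posed the problem for regression coefficients with unknown scale and leverage points. He asked for intervals that cover over the whole neighborhood, are as short as possible, compare well with classical ones on clean data, and can be computed. His plan combines a bound on the bias with a robust bootstrap, later developed by Salibián-Barrera and Zamar (2002). Adrover, Salibián-Barrera and Zamar (2004) obtained globally robust intervals for location and simple regression.

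The closest precedent for our work is Yohai and Zamar (2004). They found the exact minimum coverage of the sign-test interval for a median under contamination. They also showed that the corrected interval has bounded length exactly when $\epsilon<1/3$.

Several exact methods exist for uncontaminated regression. Coudin and Dufour (2009) project a joint sign-based region. Lei and Bickel (2021) and Wen, Wang and Wang (2025) use exchangeability. Halkiewicz (2026) flips the signs of contrasts that eliminate the nuisance parameters. Kuchibhotla, Balakrishnan and Wasserman (2024) take the convex hull of independent median-unbiased estimates.

Xie, Gao and Lafferty (2025) allow contaminated errors that are independent of clean covariates, with $p^2$ at most of order $n$. We take $\epsilon$ as given. Luo and Gao (2024) show that the parametric rate is lost, even for location, if one tries to adapt to it.

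## 3 Objectives

We want to know how short a valid interval can be when there are many nuisance coefficients. We prove four results.

1. A deterministic overlap property guarantees a binomial confidence level, for every design and every $p$ (Theorem 1).
2. Under a small-ball condition, length of order $\epsilon+n^{-1/2}$ is attainable when $3\epsilon+p/n\le1-\delta$. For Gaussian data this order cannot be improved, and no valid interval has uniformly bounded length when $3\epsilon+p/n\ge1+\delta$ (Theorem 2).
3. For small $\epsilon$, $n\gg p^2\log p$ and certifiably bounded fourth moments, semidefinite programming attains the same order (Theorem 3).
4. If $\epsilon\to0$ and $p/n\to0$, then under the regularity conditions of Section 5.5 the smallest equal-tailed length is attained with its exact constant (Theorem 4).

In each case the additional conditions are needed only for the length. Coverage holds on all of $\mathcal M_\epsilon$.

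## 4 Significance

The usual route to a globally robust interval requires a limiting distribution, an estimate of its variance, a bound on the bias and an estimate of scale. Our intervals use none of these. This is why they continue to work when $p$ is proportional to $n$ and $\beta$ cannot be estimated consistently.

Theorem 4 answers the question of minimum length for small contamination and equal tails. To first order, nothing is lost by not knowing the error density, the scale or the design law, nor by insisting on finite-sample coverage. With normal errors and $\epsilon=o(n^{-1/2})$, the interval has the asymptotic length of Student's interval.

## 5 Approach

Let $R_\beta Z$ be the sample obtained by replacing every $y_i$ with $2x_i'\beta-y_i$. A rule assigning a nonempty closed interval to each sample is *equivariant* if

$$C(R_\beta Z)=2c'\beta-C(Z)\quad\text{for all }\beta\text{ and }Z.$$

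In statements about length, we say that the data are *sampled from* $(x,e)$ if the observations outside $O$ come from $n$ independent copies of $(x,e)$, independent of $O$. Our upper bounds on length hold whatever the outliers are. We assume that $\Sigma=Exx'$ exists and is nonsingular, and write $\|c\|=(c'\Sigma^{-1}c)^{1/2}$.

All our constructions commute with regression shifts, changes of scale and linear changes of the covariates. In proofs about length we therefore take $\beta=0$, $\Sigma=I$ and $\sigma=1$, where $\sigma$ is the scale named in the theorem. The criteria below are semialgebraic, so all the events considered are measurable.

### 5.1 Overlapping Intervals

**Theorem 1** *Let $q$ be an integer with $0\le 2q<n$, and let $C$ be equivariant. Suppose that $C(Z)\cap C(Z')\ne\emptyset$ whenever $Z$ and $Z'$ have the same covariates and differ in at most $n-1-2q$ responses. Then, throughout $\mathcal M_\epsilon$,*

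$$P(\theta\notin C)\le2P\{\mathrm{Bin}(n,(1-\epsilon)/2)\le q\}. \tag{3}$$

In the location model the interval $[y_{(q+1)},y_{(n-q)}]$ satisfies the hypothesis, because it contains the median of any $2q+1$ observations. It gives equality in (3) for continuous errors and $\epsilon=0$.

**Proof of theorem 1:** We use the following theorem of Kleitman (1966). If $2q<N$, a subset of $\{-1,1\}^N$ with Hamming diameter at most $2q$ has at most $\sum_{j\le q}\binom Nj$ points.

Condition on $O$, the covariates, the outliers and the $|e_i|$. Put $N=n-|O|$. The sample is then a function $Z(s)$ of a uniform sign vector $s\in\{-1,1\}^N$, where zero errors receive independent random signs.

Let $\mathcal A$ be the set of $s$ for which $C(Z(s))$ lies strictly above $\theta$, and take $s,s'\in\mathcal A$. By equivariance $C(R_\beta Z(s'))$ lies strictly below $\theta$, so it does not meet $C(Z(s))$. These two samples must therefore differ in at least $n-2q$ responses. Writing $d_H$ for Hamming distance,

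$$n-2q\le|O|+d_H(s,-s')=n-d_H(s,s').$$

Hence $\mathcal A$ has diameter at most $2q$. The same holds for the other side.

If $2q<N$, Kleitman's theorem bounds the conditional error probability by $2P\{\mathrm{Bin}(N,1/2)\le q\}$. If $2q\ge N$, this bound is at least one. Averaging over $N$ gives (3). ∎

In Sections 5.3 and 5.4, $q$ is the largest nonnegative integer for which the right side of (3) is at most $\alpha$. If there is none we report $\mathbb R$. We put $m=\lfloor n/2\rfloor-q$. By Chebyshev's inequality,

$$2m\ge n-1-2q,\qquad m=n\epsilon/2+O(\sqrt n), \tag{4}$$

where the constant depends only on $\alpha$.

### 5.2 Averaging Nested Regions

We now need short intervals with the overlap property. A *criterion* is a function $G_Z:\mathbb R^p\to[0,\infty)$ satisfying $G_{R_\beta Z}(2\beta-b)=G_Z(b)$ for all $\beta$. Put

$$J_t=\{c'b:G_Z(b)\le t\},\qquad L_t=\inf J_t,\qquad U_t=\sup J_t.$$

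For real numbers $0\le m\le t_0<t_1$ define

$$V(r)=\frac1{2(t_1-t_0)}\int_{t_0}^{t_1}(U_{t+r}+L_{t-r})\,dt,\qquad C=[V(-m),V(m)]. \tag{5}$$

We set $C=\mathbb R$ if $J_{t_0-m}$ is empty or $J_{t_1+m}$ is unbounded.

For location, averages of order statistics were used as confidence limits by Noether (1973). Criteria that change by at most one when an observation changes are standard in differential privacy (Asi and Duchi, 2020; Hopkins *et al.*, 2023).

**Lemma 1** *The interval (5) is equivariant, and has the following properties.*

1. *If $\sup_b|G_Z(b)-G_{Z'}(b)|\le2m$, then $C(Z)\cap C(Z')\ne\emptyset$.*
2. *If $J_{t_0-m}\neq\emptyset$, then $|C|\le m\,(U_{t_1+m}-L_{t_1+m})/(t_1-t_0)$.*

**Proof of lemma 1:** Reflection replaces $(L_t,U_t)$ with $(2\theta-U_t,2\theta-L_t)$. It therefore replaces $V(r)$ with $2\theta-V(-r)$, which is equivariance.

1. We may assume that both intervals are bounded. Let primes refer to $Z'$. We have $J_{t-m}\subset J'_{t+m}$ and $J'_{t-m}\subset J_{t+m}$. Thus $U_{t-m}\le U'_{t+m}$ and $L_{t+m}\le L'_{t-m}$, so $V(-m)\le V'(m)$. In the same way $V'(-m)\le V(m)$.

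2. The function $\Delta_t=U_t-L_t$ is nonnegative and nondecreasing for $t\ge t_0-m$, and we may assume it is finite at $t_1+m$. Then
$$2(t_1-t_0)|C|=\int_{t_1-m}^{t_1+m}\Delta_t\,dt-\int_{t_0-m}^{t_0+m}\Delta_t\,dt\le2m\Delta_{t_1+m}.\qquad∎$$

The regions $J_t$ need not shrink with $n$. If they merely stay bounded over a range of levels of order $n$, the interval has length of order $m/n$.

### 5.3 A Number of Covariates Proportional to $n$

Our first criterion compares least quantile of squares fits (Rousseeuw, 1984) at two trimming levels. Let $r_j(b)$ be the $(j+1)$th largest of the $|y_i-x_i'b|$, and let $S_j=\min_br_j(b)$. The minimum is attained, being the best of finitely many Chebyshev fits.

Put $h=\lfloor(n-p)/2\rfloor$. Let $G_Z(b)$ be the least $t\in\{0,\dots,h\}$ such that

$$r_{h+t}(b)\le S_{h-t}, \tag{6}$$

and let it be $h+1$ if there is none. If $m\le h/8$, define $C_1$ by (5) with $t_0=m$ and $t_1=h/2-m$. Otherwise let $C_1=[L_m,U_m]$.

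**Theorem 2** *The interval $C_1$ is valid. Moreover, for $0<\delta<1$ we have the following.*

1. *Let the data be sampled from $(x,e)$, where $P(|e|>\sigma)\le\delta/100$ and, for some $B_0\ge1$,*
$$P\{|x'u|\le t(u'\Sigma u)^{1/2}\}\le B_0t\qquad(u\ne0,\ t>0). \tag{7}$$
*If $3\epsilon+p/n\le1-\delta$ and $n\ge n_0(\alpha,\delta)$, then with probability at least $1-3e^{-\delta^2n/5000}$,*
$$|C_1|\le K(\alpha,\delta,B_0)\,\sigma\|c\|\,(\epsilon+n^{-1/2}).$$

*In the next two parts $C$ is any valid interval, possibly randomized. A Gaussian law means a member of $\mathcal M_\epsilon$ sampled from independent $x\sim N(0,I)$ and $e\sim N(0,\sigma^2)$.*

2. *Under some Gaussian law, $|C|\ge\sigma\|c\|\max\{2\epsilon,(1-2\alpha)/\sqrt n\}$ with probability at least $1/2-\alpha$.*
3. *If $3\epsilon+p/n\ge1+\delta$, then for every $\lambda>0$ there is a Gaussian law under which $P(|C|\ge\lambda)\ge1-2\alpha-e^{-2\delta^2n}$.*

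We need a quantitative form of general position. Its proof uses random rounding, as in Livshyts (2021).

**Lemma 2** *Let $x_1,\dots,x_n$ be independent copies of $x$, with $\Sigma=I$ and (7). Let $0<\gamma<1$. There is $\omega=\omega(\gamma,B_0)>0$ such that, with probability at least $1-e^{-\gamma^2n/32}-e^{-n}$, no unit vector $u$ satisfies $|x_i'u|\le\omega$ for $p+\gamma n$ or more indices.*

**Proof of lemma 2:** By the inequalities of Markov and Hoeffding, at most $\gamma n/4$ indices have $|x_i|^2>8p/\gamma$, except with probability $e^{-\gamma^2n/32}$. Assume this, let $\omega\le1/2$, and suppose that $u$ violates the conclusion.

Round the coordinates of $u$, independently and without bias, to neighboring multiples of $\omega/\sqrt p$. The result $u_0$ satisfies $1/2\le|u_0|\le3/2$. If $|x_i|^2\le8p/\gamma$, then $x_i'(u-u_0)$ has variance at most $2\omega^2/\gamma$. It exceeds $3\omega/\gamma$ in absolute value with probability less than $\gamma/4$. So some rounding has $|x_i'u_0|\le4\omega/\gamma$ for at least $p+\gamma n/2$ indices.

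By comparing volumes, at most $(9/\omega)^p$ lattice points have norm at most $3/2$. By (7), the probability that one with norm at least $1/2$ has the last property is at most

$$(9/\omega)^p\,2^n\,(8B_0\omega/\gamma)^{p+\gamma n/2}\le(144B_0/\gamma)^n(8B_0\omega/\gamma)^{\gamma n/2}.$$

This is at most $e^{-n}$ when $\omega$ is small enough. ∎

**Proof of theorem 2:** Suppose $Z'$ differs from $Z$ in one observation. Then $r'_{j+1}\le r_j$ and $S_{j+1}\le S'_j$. If (6) holds for $Z$ at a level $t<h$, it therefore holds for $Z'$ at level $t+1$. Hence $|G_Z-G_{Z'}|\le1$. Also $\min G_Z=0$.

Now let $Z$ and $Z'$ differ in at most $2m$ responses. If $m\le h/8$, their intervals meet by Lemma 1. Otherwise choose $Z''$ within $m$ changes of both. The nonempty set $J_0(Z'')$ lies in both intervals. Validity follows from Theorem 1 and (4).

*Part 1.* Let $N'$ count the indices that are in $O$ or have $|e_i|>1$. By Hoeffding's inequality, $N'\le n(\epsilon+\delta/50)$ except with probability $e^{-\delta^2n/5000}$. Put $t=\lfloor h/2\rfloor$ if $m\le h/8$, and $t=m$ otherwise. For large $n$,

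$$h-t-N'\ge\delta n/10. \tag{8}$$

To see this, use (4) and $h\ge(3\epsilon+\delta)n/2-1$. In the first case $n\epsilon\le h/4+O(\sqrt n)$, so the left side is at least $\delta n/8-\delta n/50-O(\sqrt n)$. In the second it is at least $\delta n/2-\delta n/50-O(\sqrt n)$.

By (8), $S_{h-t}\le r_{h-t}(0)\le1$. Thus $G_Z(b)\le t$ implies $r_{h+t}(b)\le1$. Then $|x_i'b|\le2$ for at least

$$n-h-t-N'\ge p+\delta n/10$$

indices outside $O$. Lemma 2 with $\gamma=\delta/10$ gives $|b|\le2/\omega$, so $U_t-L_t\le4\|c\|/\omega$. In both cases $|C_1|\le(8m/h)(U_t-L_t)$, using Lemma 1 in the first. The bound follows from (4).

*Part 2.* Compare the uncontaminated laws with coefficients $0$ and $tc/|c|$. By Pinsker's inequality, their total variation distance is at most $t/2$ for one observation and $t\sqrt n/2$ for the sample.

For $t=2\epsilon$ their neighborhoods (2) have a common member. Under it, $C$ covers both $0$ and $t|c|$ with probability at least $1-2\alpha$. For $t=(1-2\alpha)/\sqrt n$, it covers both with probability at least $1/2-\alpha$ under either uncontaminated law.

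*Part 3.* Put $\pi=\max(0,1-3\epsilon)$ and $a=(1-\epsilon-\pi)/2$, so that $0\le a\le\epsilon$. Draw the Gaussian covariates and errors. Independently label each index $0$, $1$ or $2$, with probabilities $\pi$, $2a$ and $\epsilon$. Fewer than $p$ indices receive label $0$, except with probability $e^{-2\delta^2n}$.

Let $v$ be a uniform unit vector orthogonal to the covariates labelled $0$. In the exceptional case let it be uniform on the whole sphere. By rotation invariance, $v$ is uniform and independent of the labels. Put $u=\lambda v/c'v$.

Set $y_i=e_i$ for labels $0$ and $1$, and $y_i=2x_i'u+e_i$ for label $2$. This is a Gaussian law with $\theta=0$, in which $O$ is the set labelled $2$. So $0\in C$ with probability at least $1-\alpha$.

Now replace the responses labelled $0$ with $x_i'u+e_i$. This changes nothing outside the exceptional event. Form a set $O^*$ by independently selecting each index labelled $1$ with probability $1/2$, and each index labelled $2$ with probability $1-a/\epsilon$.

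Given $v$, every index belongs to $O^*$ independently with probability $\epsilon$. Outside $O^*$, the residual $y_i-x_i'u$ equals $e_i$ for label $0$ and $e_i\mp x_i'u$ for labels $1$ and $2$. Given also the covariates, $O^*$ and the set labelled $0$, these last two labels are independent and equally likely. So the conditional law given $v$ belongs to $\mathcal M_\epsilon$, with $\theta=c'u=\lambda$.

Hence, under the original law, $\lambda\in C$ with probability at least $1-\alpha-e^{-2\delta^2n}$. ∎

Part 3 uses the dependence between outliers and covariates that $\mathcal M_\epsilon$ permits. We do not claim the same threshold when only random samples from (2) are considered.

### 5.4 A Semidefinite Version

Computing (6) is a combinatorial problem. Lemma 1, however, needs only a crude bound on $J_t$, and a convex relaxation can provide one. Ours is a variant of those of Klivans *et al.* (2018) and Bakshi and Prasad (2021).

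Let $\mathcal F_j$ consist of the tuples $(\mathsf E,\mathsf E_1,\dots,\mathsf E_n)$ of linear functionals on polynomials in $b$ of degree at most four, such that $\mathsf E1=1$ and each of

$$\mathsf E_i,\qquad\mathsf E-\mathsf E_i,\qquad j\mathsf E-\sum_i(\mathsf E-\mathsf E_i)$$

is nonnegative on squares. The *mean* of a tuple is $\mathsf Eb$, and its *loss* is $\sum_i\mathsf E_i(y_i-x_i'b)^4$. Let $S_j$ now denote the infimum of the loss on $\mathcal F_j$.

Fix $\kappa\ge1$, and put $\gamma=1/(128\kappa)$ and $h=\lfloor\gamma n\rfloor$. Let $G_Z(b)$ be the least $t\in\{0,\dots,h\}$ such that some member of $\mathcal F_{h+t}$ has mean $b$ and loss at most $S_{h-t}$. Let it be $h+1$ if there is none.

If $m\le h/8$, define $C_2$ by (5) with $t_0=m$ and $t_1=h/2-m$. Otherwise let $C_2=\mathbb R$. Each $S_j$, $L_t$ and $U_t$ is the value of a semidefinite program of size polynomial in $n$, and $O(n)$ such values are needed.

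**Theorem 3** *The interval $C_2$ is valid. Suppose in addition that the data are sampled from $(x,e)$, that $\epsilon$ and $P(|e|>\sigma)$ are at most $\gamma/16$, and that*

$$\kappa(u'\Sigma u)^2-E(x'u)^4\ \text{ is a sum of squares of polynomials in }u. \tag{9}$$

*Then there is $K=K(\alpha,\kappa)$ such that, for $n\ge K$ and with probability at least $1-3p^2e^{-n/(Kp^2)}$,*

$$|C_2|\le K\sigma\|c\|(\epsilon+n^{-1/2}).$$

Condition (9) holds with $\kappa$ free of $p$ when $\Sigma^{-1/2}x$ has bounded sub-Gaussian constant (Diakonikolas *et al.*, 2024).

**Proof of theorem 3:** The substitution $b\mapsto2\beta-b$ shows that $G$ is a criterion. If observation $i$ changes, replace $\mathsf E_i$ with zero. This sends $\mathcal F_j$ into $\mathcal F_{j+1}$, preserves the mean and does not increase the loss. As before, $G$ changes by at most one, and validity follows from Lemma 1 and Theorem 1.

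Call $i$ *good* if $i\notin O$, $|e_i|\le1$ and $|x_i|^2\le16p/\gamma$. An index fails to be good with probability at most $3\gamma/16$. In the rest of the proof all sums are over good indices. With the stated probability:

- at most $h/2$ indices are not good;
- $\sum x_ix_i'\succeq nI/2$;
- $4\kappa n|b|^4-\sum(x_i'b)^4$ is a sum of squares.

The first statement is Hoeffding's inequality. For the others we use the matrix Chernoff bound (Tropp, 2012). It says that for a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, a bound $\mu$ on an extreme eigenvalue of the mean is violated by a fixed factor with probability at most $de^{-\mathrm{const}\cdot\mu/R}$.

By Cauchy–Schwarz, the mean of $\sum x_ix_i'$ is at least $n\{1-(3\kappa\gamma/16)^{1/2}\}I\succeq3nI/4$. This gives the second statement.

For the third, let $M=E(x\otimes x)(x\otimes x)'$. The good vectors $(M+I)^{-1/2}(x_i\otimes x_i)$ have squared norm at most $(16p/\gamma)^2$. The Chernoff bound gives $\sum(x_i\otimes x_i)(x_i\otimes x_i)'\preceq2n(M+I)$. Evaluate both sides at $b\otimes b$ and use (9).

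Take $\mathsf E$ to be evaluation at $0$, with $\mathsf E_i=\mathsf E$ for good $i$ and $\mathsf E_i=0$ otherwise. This shows that $S_{h-t}\le n$ for $t\le h/2$.

Now consider any member of $\mathcal F_{2h}$ with loss at most $n$, and put $\mu=\mathsf E|b|^4$. The polynomial $8e_i^4+8(e_i-x_i'b)^4-(x_i'b)^4$ is a sum of squares, so $\sum\mathsf E_i(x_i'b)^4\le16n$. By Cauchy–Schwarz,

$$\begin{aligned}
\frac{n\mu}2&\le\sum\mathsf E_i\{(x_i'b)^2|b|^2\}+\sum(\mathsf E-\mathsf E_i)\{(x_i'b)^2|b|^2\}\\
&\le(16n\cdot n\mu)^{1/2}+(4\kappa n\mu\cdot2h\mu)^{1/2}\ \le\ 4n\sqrt\mu+\frac{n\mu}4 .
\end{aligned}$$

Hence $|\mathsf Eb|\le\mu^{1/4}\le4$.

The bound on $\mu$ also bounds all the moments of $\mathsf E$ and of the $\mathsf E_i$. By compactness $S_h$ is attained, so $J_0\ne\emptyset$. By (4), $m\le h/8$ for large $n$. Lemma 1 now gives $|C_2|\le32\|c\|m/h$. ∎

### 5.5 The Shortest Interval

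Theorem 1 gives every sign the same weight. To reach the exact minimum length we must also use the sizes of the residuals and of the covariates.

Consider a sequence of problems with $\epsilon\to0$ and $p/n\to0$, sampled from $(x,e)$. We assume:

- **(A1)** $e$ is independent of $x$, and $e/\sigma$ has a fixed, symmetric, absolutely continuous density $f$, with $f(0)>0$ and finite Fisher information $\mathcal I(f)$.
- **(A2)** $E(x'u)^4\le\kappa(u'\Sigma u)^2$ for all $u$, with $\kappa$ fixed.

The law of $x$ and the quantities $\beta$, $c$ and $\sigma$ may vary with $n$.

Let $\Lambda$ be minus the logarithmic derivative of the density of $e$, and let $z=\Phi^{-1}(1-\alpha/2)$. For bounded functions $\psi(x,e)$ put

$$\|\psi\|_n=\epsilon\|\psi\|_\infty+\frac z{\sqrt n}\|\psi\|_2,\qquad\ell_n=\inf\{\|\psi\|_n:\ E[\psi\Lambda(e)x]=c\}. \tag{10}$$

This is the trade-off between bias and standard error found in the theory of Huber and Rieder. If $\epsilon\sqrt n\to0$, then $\ell_n\sim z\sigma\|c\|/\sqrt{n\mathcal I(f)}$. If $\epsilon\sqrt n\to\infty$ and $(x,e)$ is centered Gaussian, then $\ell_n\sim\pi\sigma\|c\|\epsilon/2$.

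#### 5.5.1 Construction

Let $\eta=\min\{1/10,(\epsilon+p/n)^{1/30}\}$. Define

$$\Pi(\zeta)=\Phi\left(-\frac{1-\eta}{\sqrt{\eta^4+(1+\eta)/\zeta^2}}\right)\Big/\ \Phi(1/\eta),$$

and let $\zeta>0$ solve $\Pi(\zeta)+\eta=\alpha/2$. Note that $\zeta\to z$ as $\eta\to0$. Put

$$k=(1+\eta)n\epsilon+\eta^{-8},\qquad\rho=(k+\zeta\sqrt n)/n,\qquad T=\eta^6/\rho .$$

Attach to the observations independent random marks $a_i$. Each equals $1$ with probability $1-\eta$ and is otherwise uniform on $(0,1)$. Reflection leaves the marks unchanged. Let

$$d(a)=\frac{\min\{a/\eta,\ 1,\ (1-a)/\eta\}}{1-\eta},\qquad w(a)=\int_0^ad(t)\,dt .$$

Then $w(0)=d(0)=d(1)=0$ and $w(1)=1$. The marks let an error change sign continuously, by passing through weight zero.

Let $\Psi$ consist of the functions $\psi:\mathbb R^2\to[-1,1]$ that are odd in the first argument and constant on the cells of some grid. A *grid* is the product of two partitions of $\mathbb R$, each into at most $1/\eta$ intervals, with single points allowed.

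For $\psi\in\Psi$ and $b,v\in\mathbb R^p$, put $g_i=\psi(y_i-x_i'b,\,x_i'v)$ and

$$A=\sum_iw(a_i)g_i,\qquad B=\Big(\eta^2n+\eta^{-1}\sum_id(a_i)^2g_i^2\Big)^{1/2},\qquad N=k+\zeta B.$$

Our criterion is

$$G_Z(b)=\min\Big\{2T,\ \sup_{\psi,v}A/N\Big\}. \tag{11}$$

The supremum over $v$ is borrowed from regression depth. Since $\Psi=-\Psi$ and its members are odd in the residual, (11) is indeed a criterion.

Define $C_3$ by (5) with $m=1+2\eta$, $t_0=\eta T$ and $t_1=T$. If $\zeta$ does not exist or $m>t_0$, let $C_3=\mathbb R$. Besides the data and the marks, the rule uses only $c$, $\epsilon$ and $\alpha$.

**Theorem 4**

1. *For every $n$, $p$ and $\epsilon$, the interval $C_3$ is valid and equal-tailed throughout $\mathcal M_\epsilon$.*

*Assume now (A1), (A2), $\epsilon\to0$ and $p/n\to0$.*

2. *For every $\lambda>1$, $P(|C_3|\le2\lambda\ell_n)\to1$.*
3. *Let $F_b$ be the law of $(x,x'b+e)$. Let $C$ be any sequence of intervals, possibly randomized and depending on the law of $(x,e)$, that is equal-tailed for random samples from the neighborhoods (2) of all the $F_b$. Then for $0<\lambda<1$,*
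$$\liminf_n\ \sup\ P(|C|\ge2\lambda\ell_n)\ge2\Phi(-\lambda z)-\alpha>0,$$
*where the supremum is over these neighborhoods.*

#### 5.5.2 Coverage

The next lemma takes the place of Kleitman's theorem. We prove it by the method of Bobkov (1997); see also Barthe and Maurey (2000). Enlargement by the sum of a Euclidean ball and an $\ell_1$ ball is due to Talagrand (1991).

Write $\mathbb B_1$ and $\mathbb B_2$ for the unit balls of $\ell_1$ and $\ell_2$. Let $\nu$ be the law of a mark multiplied by an independent uniform sign.

**Lemma 3** *Let $\mathcal B=(2\zeta/\sqrt\eta)\mathbb B_2+\eta^{-8}\mathbb B_1$. If a Borel set $\mathcal A\subset[-1,1]^j$ satisfies $s+s'\notin\mathcal B$ for all $s,s'\in\mathcal A$, then $\nu^j(\mathcal A)\le\Pi(\zeta)$.*

**Proof of lemma 3:** Let $I=\Phi'\circ\Phi^{-1}$. This function is concave and satisfies $I''=-1/I$. Put $\tau(s)=\eta^{-1}1\{|s|<1\}$. Call a smooth function $g=\Phi(Y)$ *admissible* if $|Y|\le2\eta^{-2}$ and $|\partial_iY|\le2\eta^6$ for all $i$. We claim that for admissible $g$, under $\nu^j$,

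$$I(Eg)\le E\Big\{I(g)^2+(1+\eta)\sum_i\tau(s_i)(\partial_ig)^2\Big\}^{1/2}. \tag{12}$$

First let $j=1$. Since $\nu$ has density $\eta/2$ on $(-1,1)$,

$$\operatorname{Var}g\le\tfrac14\Big(\int_{-1}^1|g'|\Big)^2\le\tfrac12\int_{-1}^1g'^2=E[\tau g'^2].$$

The function $I(g)=\Phi'(Y)$ varies by a factor of at most $e^{8\eta^4}$, and $g'=I(g)Y'$. Taylor's formula therefore gives

$$I(Eg)-EI(g)\le\frac{\operatorname{Var}g}{2\min I(g)}\le\tfrac12e^{8\eta^4}E[\tau I(g)Y'^2].$$

On the other hand, $(1+\eta)\tau Y'^2\le\eta^4$. So the right side of (12) exceeds $EI(g)$ by at least $\tfrac12(1+\eta)e^{-\eta^4}E[\tau I(g)Y'^2]$. Since $1+\eta\ge e^{9\eta^4}$, (12) holds for $j=1$.

For general $j$, let $\bar g(s_j)$ be the average of $g$ over the other coordinates. By concavity $|\bar g'|\le2\eta^6I(\bar g)$, so $\bar g$ is admissible. Apply the case $j=1$ to $\bar g$, and bound $I(\bar g)$ by the induction hypothesis. Convexity of the Euclidean norm in $\mathbb R^2$ then moves the inner expectations outside the square root. This proves (12).

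Assume $\mathcal A\ne\emptyset$, and measure distance in the norm whose unit ball is $\mathcal B$. The function

$$H(s)=\min\{1,\operatorname{dist}(s,-\mathcal A)\}-\min\{1,\operatorname{dist}(s,\mathcal A)\}$$

is odd, bounded by one, equal to one on $\mathcal A$, and 2-Lipschitz. Hence $|\nabla H|_2\le\sqrt\eta/\zeta$ and $|\nabla H|_\infty\le2\eta^8$ almost everywhere. Convolution with an even mollifier preserves oddness and these bounds, and approximates $H$ uniformly. We may therefore treat $H$ as smooth.

For $0\le t\le1$ the function $g_t=\Phi(\eta^{-2}(H-t))$ is admissible, and (12) gives

$$\frac{d}{dt}\Phi^{-1}(Eg_t)=-\frac{\eta^{-2}EI(g_t)}{I(Eg_t)}\le-\{\eta^4+(1+\eta)/\zeta^2\}^{-1/2}.$$

By oddness $Eg_0=1/2$. Integrate up to $t=1-\eta$ and use $Eg_{1-\eta}\ge\Phi(1/\eta)\,\nu^j(\mathcal A)$. ∎

**Proof of theorem 4, part 1:** Fix the covariates and the numbers $|y_i-x_i'\beta|$, for all $i$. Represent a marked sample by $s\in[-1,1]^n$, where $|s_i|=a_i$ and $s_i$ has the sign of $y_i-x_i'\beta$. Reflection is then $s\mapsto-s$.

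Fix $\psi$, $b$ and $v$. Since $w(0)=d(0)=0$, the ratio $Q=A/N$ is Lipschitz in $s$, also across $s_i=0$. From $B\ge\eta\sqrt n$ we get $|\partial_iB|\le2/(\eta^3\sqrt n)$. Also $T\zeta\le\eta^6\sqrt n$. So almost everywhere on $\{|Q|\le2T\}$,

$$|\partial_iQ|\le\{d(a_i)|g_i|+4\eta^3\}/N .$$

It follows that $|\nabla Q|_\infty\le m/N$ and $|\nabla Q|_2\le m\sqrt\eta\,B/N$, and therefore

$$(2\zeta/\sqrt\eta)|\nabla Q|_2+2k|\nabla Q|_\infty\le2m.$$

Truncate $Q$ at $\pm2T$ and take suprema. We find that $G$ changes by at most $2m$ between any two points of the cube whose difference lies in $(2\zeta/\sqrt\eta)\mathbb B_2+2k\mathbb B_1$. By Lemma 1, the intervals at two such points meet.

By Chebyshev's inequality, $|O|\le(1+\eta)n\epsilon+\eta^{-2}$ except with probability $\eta$. On this event $2|O|+\eta^{-8}\le2k$. Condition also on such an $O$ and on the coordinates $s_O$. The other coordinates are independent with law $\nu$.

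Let $\mathcal A$ be the set of values of these coordinates for which $C_3$ lies strictly above $\theta$. For $s,s'\in\mathcal A$, the intervals at $(s,s_O)$ and $(-s',-s_O)$ are disjoint. Since $|2s_O|_1\le2|O|$, this forces $s+s'\notin\mathcal B$. By Lemma 3, the probability of missing on this side is at most $\Pi(\zeta)+\eta=\alpha/2$. The other side is identical. ∎

#### 5.5.3 Length

For $u\in\mathbb R^p$ put

$$\xi=x'u,\qquad W=\Lambda(e)\xi,\qquad D(u)=\sup\{E[\psi W]:\|\psi\|_n\le1\}.$$

Let $\rho_0=\epsilon+z/\sqrt n$. Note that $\|\psi\|_n\le1$ implies $\|\psi\|_2\le1/\rho_0$.

The convex symmetric set $\{E[\psi\Lambda x]:\|\psi\|_n\le1\}$ has support function $D$, and its gauge at $c$ is $\ell_n$. This gives the first relation below. The second follows by taking $\psi=\operatorname{sign}(W)/\rho_0$ and using Hölder's inequality with (A2):

$$\ell_n=\max\{c'u:D(u)\le1\},\qquad D(u)\ge\kappa^{-1/2}E|\Lambda|\,|u|/\rho_0. \tag{13}$$

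By (A1) and (A2), the variables $W^2/|u|^2$ are uniformly integrable. Finite Fisher information makes translation of $\sqrt f$ differentiable in $L_2$. Together with (A2) this gives, uniformly as $|u|\to0$,

$$E\int\Big\{\sqrt{f(r+\xi)}-\sqrt{f(r)}+\tfrac12\xi\Lambda(r)\sqrt{f(r)}\Big\}^2dr=o(|u|^2). \tag{14}$$

**Proof of theorem 4, part 2:** For large $n$ we have $\epsilon\le\eta^{30}$ and $n^{-1/2}\le\sqrt{p/n}\le\eta^{15}$. Hence $\rho\sim\rho_0=O(\eta^{15})$ and $\eta T\to\infty$.

*Uniform approximation.* Write $g=\psi(e-x'u,x'v)$. Both $g$ and $g^2$ are combinations, with coefficients in $[-1,1]$, of at most $\eta^{-2}$ indicators of intersections of four half-spaces. These sets have VC dimension $O(p)$. Their empirical averages, also with a fixed bounded multiplier, have uniform error $O_P(\sqrt{p/n})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

The proportion of outliers is $O_P(\eta^{30})$. Since $Ed(a)^2\le\eta/(1-\eta)$, we obtain, uniformly in $\psi$, $u$ and $v$,

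$$\frac An=Ew(a)\,Eg+O_P(\eta^{12}),\qquad\frac{B^2}n\le\eta^2+\frac{Eg^2}{1-\eta}+O_P(\eta^{12}). \tag{15}$$

Here $1-\eta\le Ew(a)\le1$. The statements that follow hold with probability tending to one. In particular, $\eta n\rho\le N\le2n\rho$.

At $u=0$, oddness gives $Eg=0$. So $G_Z(0)=O_P(\eta^5T)$, and $J_{t_0-m}$ is nonempty.

*Localization.* Suppose $G_Z(u)\le T+m$, which is less than $2T$. Take $v=u$ and $\psi(r,\xi)=-\operatorname{sign}(r)\operatorname{sign}(\xi)$. Then $Eg=P(|e|<|\xi|)$, and (15) shows that this is at most $5\eta^6$. By the Paley–Zygmund inequality, $P(|\xi|\ge|u|/2)\ge1/(2\kappa)$. Since $f(0)>0$, we conclude that $|u|=O(\eta^6)$.

*A nearly optimal score.* Fix such a $u\ne0$; all the bounds below are uniform in $u$. Choose $\psi_0$ with $\|\psi_0\|_n\le1$ and $E[\psi_0W]\ge(1-\eta)D(u)$. We modify it in three steps, none of which increases $\|\cdot\|_\infty$ or $\|\cdot\|_2$.

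- Take its odd part in $e$. This leaves $E[\psi_0W]$ unchanged.
- Truncate at $\pm\eta^{-1/2}/\rho_0$. This affects an event of probability at most $\eta$. By Cauchy–Schwarz and uniform integrability, it costs $o(|u|/\rho_0)$.
- Take the conditional expectation given a grid for $(e,\xi)$ that is symmetric in $e$, with value zero on null cells. Step functions are dense in $L_2(f)$, and (A2) controls the tails of $\xi/|u|$. So the grid can be chosen with $\|W-E(W\mid\text{grid})\|_2=o(|u|)$. This step also costs $o(|u|/\rho_0)$.

By (13), the resulting function $\psi_1(e,\xi)$ satisfies $E[\psi_1W]\ge(1-o(1))D(u)$. Put $M=\max\{\|\psi_1\|_\infty,1/\rho_0\}$. Then

$$M\le\eta^{-1/2}/\rho_0,\qquad\epsilon M+z\|\psi_1\|_2/\sqrt n\le1. \tag{16}$$

Use $\psi=-\psi_1/M\in\Psi$ and $v=u$ in (11). Given $\xi$, the residual $e-\xi$ has density $f(r+\xi)$. Write $f(r+\xi)-f(r)=2\sqrt{f(r)}\,\Delta+\Delta^2$, where $\Delta=\sqrt{f(r+\xi)}-\sqrt{f(r)}$. By (14),

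$$M\,Eg=E[\psi_1W]+o(|u|)\|\psi_1\|_2+O(M|u|^2)\ge(1-o(1))D(u),$$

$$M^2Eg^2\le\|\psi_1\|_2^2+O(M^2|u|).$$

Substituting in (15) and using (16), we find

$$\frac{MA}n\ge(1-o(1))D(u)-o_P(T),$$

$$\frac{MN}n\le(1+\eta)\epsilon M+\frac{\eta^{-8}M}n+\frac\zeta{\sqrt n}\Big(\frac{\|\psi_1\|_2}{1-\eta}+2\eta M\Big)\le1+o(1).$$

Since $A/N\le T+m$, it follows that $D(u)\le(1+o_P(1))T$. By (13),

$$U_{T+m}-L_{T+m}\le2(1+o_P(1))T\ell_n.$$

Lemma 1 gives $|C_3|\le2(1+o_P(1))\ell_n$. ∎

#### 5.5.4 The Lower Bound

We adapt the least favorable pairs of Huber (1968) and Rieder (1980).

**Proof of theorem 4, part 3:** By (13) there is $u$ with $c'u=\lambda\ell_n$, $D(u)\le\lambda$ and $|u|=O(\rho_0)$.

Let $W_2$ be $W$ truncated at $\pm b$, where $b\in[0,\infty]$ is the least value with $E|W-W_2|\le\lambda\epsilon$. We claim that

$$\|W_2\|_2\le\lambda z/\sqrt n. \tag{17}$$

This is clear if $b=0$. If $\epsilon=0$ it follows from $D(u)=\sqrt n\|W\|_2/z$. Otherwise it follows from

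$$\|W_2\|_2^2+b\lambda\epsilon=E[W_2W]\le\lambda(\epsilon b+z\|W_2\|_2/\sqrt n).$$

We next construct laws $P_\pm$ in the neighborhoods of $F_{\pm u}$ such that

$$\limsup\operatorname{TV}(P_+^n,P_-^n)\le1-2\Phi(-\lambda z). \tag{18}$$

After passing to subsequences, there are two cases.

*Case $\epsilon\sqrt n\to0$.* The variables $nW^2$ are uniformly integrable, and $\sqrt n(W-W_2)\to0$ in $L_1$. By (17) we may assume that $nEW^2\to v\le\lambda^2z^2$. Take $P_\pm=F_{\pm u}$.

By (A2), $\max_i|x_i'u|\to0$ and $\mathcal I(f)\sum_i(x_i'u)^2\to v$ in probability. These are the conditions for local asymptotic normality of regression alternatives (Hájek and Šidák, 1967, Chapter VI). The log likelihood ratio of $P_+^n$ to $P_-^n$ is thus asymptotically $N(\pm2v,4v)$ under $P_\pm^n$. The total variation distance tends to $1-2\Phi(-\sqrt v)$, which gives (18).

*Case $\liminf\epsilon\sqrt n>0$.* Now $\rho_0=O(\epsilon)$. Truncate $W_2$ at $\pm\sqrt{\rho_0}$ to obtain $W_3$. Then

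$$E|W-W_3|\le\lambda\epsilon+EW^2/\sqrt{\rho_0}=(\lambda+o(1))\epsilon.$$

Since $W_3$ is odd in $e$ and eventually bounded by one, $F_\pm^*=(1\pm W_3)F_0$ are probability measures. By (14), $\operatorname{TV}(F_{\pm u},F^*_\pm)\le(\lambda+o(1))\epsilon/2$. For large $n$ there is therefore a probability measure $\Gamma$ with

$$\epsilon\Gamma\ge(F_u-F_+^*)^++(F_{-u}-F_-^*)^+.$$

The laws $P_\pm=(1-\epsilon)F_\pm^*+\epsilon\Gamma$ dominate $(1-\epsilon)F_{\pm u}$, so they lie in the required neighborhoods. They arise from $F_\pm^*$ by the same randomization, so the distance in (18) is at most that between the products of $F_+^*$ and $F_-^*$.

We have $\|W_3\|_\infty\to0$, and by (17) we may assume that $nEW_3^2\to v\le\lambda^2z^2$. Lindeberg's theorem again gives the limits $N(\pm2v,4v)$ for the log likelihood ratio, and (18) follows.

To finish, let $\mathcal E$ be the event that $C$ lies strictly below $c'u$. If $\mathcal E$ fails and $|C|<2c'u$, then $C$ lies strictly above $-c'u$. By (18),

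$$2\Phi(-\lambda z)-o(1)\le P_+^n(\mathcal E)+P_-^n(\mathcal E^c)\le\alpha+P_-^n(|C|\ge2\lambda\ell_n).\qquad∎$$

### 5.6 Challenges

The following questions remain open.

a) We have no efficient algorithm for $C_1$ or $C_3$ when $p$ is large. The interval $C_2$ needs only convex programs, but we have treated their values as exact, and its length bound requires $n$ at least of order $p^2\log p$.

b) The tuning of $C_3$ was chosen to simplify the proof, and it yields a bounded interval only for extremely large samples. A version suited to moderate $n$ would be valuable.

c) For fixed $\epsilon>0$, or for $p/n$ bounded away from zero, we have determined the order of the shortest length but not its constant.

d) All our coverage proofs use the symmetry of the uncontaminated errors. We do not know whether the dimension can be removed from the length when these errors only have conditional median zero.
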